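# Sample continuity of spatial logistic Gaussian processes: a critical variance and exact moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Spatial Logistic Gaussian Process (SLGP) has continuous paths as a field of probability measures, without assuming that the underlying Gaussian Process (GP) has continuous paths. For every continuous kernel that is stationary in the spatial index, we give a formula for a critical variance. Below it, the SLGP is continuous in total variation, Hellinger distance and Kullback–Leibler divergence. Above it, the SLGP is nowhere continuous. The critical variance can be finite and positive, so continuity depends on the amplitude of the kernel, unlike for GPs. The proof rests on a version of Fernique's inequality for vector-valued stationary processes with leading constant one. For every continuous isotropic kernel, the critical variance is infinite and the SLGP is almost surely Lipschitz with respect to the canonical distance. If the GP is not mean-square differentiable, we also obtain the exact uniform modulus, which is deterministic and has no logarithmic factor.

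**Keywords:** Logistic Gaussian process · Random measures · Sample continuity · Dudley–Fernique theorem · Phase transition · Isotropic kernels

## 1 Introduction

### 1.1 Motivations and context

The logistic Gaussian process of Leonard (1978) and Lenk (1988) is a random density obtained from a GP through the map $\psi[w]=e^{w}/\int e^{w}$. Its spatial extension (Tokdar et al., 2010; Gautier and Ginsbourger, 2021) starts from a GP $(Z_{x,t})$, indexed by a site $x\in D$ and a response $t\in\mathcal T$, and from a scale $\sigma>0$. It assigns to each site the density
$$Y^\sigma_x=\psi[\sigma Z_x],\qquad Z_x:=Z_{x,\cdot}.$$

Gautier and Ginsbourger (2021) view this model as a random measure field and study its regularity in $x$. They assume that the squared canonical distance of $Z$ is Hölder in both variables, with exponent $\alpha_1$ in $x$. They deduce almost sure Hölder continuity in sup norm, of every order below $\alpha_1/2$, and moment bounds for four dissimilarities $d_{TV}$, $d_H$, $KL$ and $V$. Both results pass through the sample continuity of $Z$. Recent work on the model concentrates on inference and computation (Gautier, 2026; Kim et al., 2026; Paulin et al., 2026), and we know of no necessary condition for continuity.

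The four dissimilarities are integrals over $t$, so they may overlook large values of $Z$ on short ranges of responses. This suggests a first question.

**Question 1:** Can an SLGP be continuous as a field of measures when no GP inducing it is continuous?

The continuity of $\sigma Z$ does not depend on $\sigma$. Since $\psi$ is nonlinear, the same need not hold for $Y^\sigma$.

**Question 2:** For which kernels and which variances is the SLGP continuous?

Let $H(\rho)=\int\rho\log\rho$. For kernels that are stationary in $x$, Theorem 3.1 shows that the SLGP is continuous for $\sigma<\sigma_c$ and nowhere continuous for $\sigma>\sigma_c$, where
$$\frac1{\sigma_c}=\lim_{h\to\infty}\ \frac1h\ \sup_{H(\rho)\le h}\ \mathbb E\sup_{x\in D}\int_{\mathcal T}(\rho(t)-1)\,Z_{x,t}\,dt .$$
The first supremum runs over deterministic densities $\rho$. The formula thus involves only scalar stationary GPs, taken one at a time.

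A continuous but rough GP typically has a logarithmic factor in its uniform modulus, as in Lévy's theorem (see Lee and Zhang, 2026, for recent results).

**Question 3:** Does the SLGP inherit this factor?

For isotropic kernels it does not (Theorem 4.1). With the exponential kernel, for instance, almost surely and uniformly as $|x-x'|\to0$,
$$KL(Y^\sigma_x,Y^\sigma_{x'})\sim\sigma^2|x-x'|,\qquad d_{TV}(Y^\sigma_x,Y^\sigma_{x'})\sim\sigma\sqrt{|x-x'|/\pi}.$$

Three lines of earlier work are close to ours.

- Fernique (1989, 1990) controls a vector-valued stationary GP by its scalar projections, up to a universal multiplicative constant; see also Talagrand (1996). This would locate $\sigma_c$ only up to a constant. Proposition 2.3 removes the constant from the leading term.
- Wschebor (1992) and Marcus and Rosen (2008) obtain deterministic limits for integrals of normalised Gaussian increments, taken along the direction of integration. Our increments are transverse to that direction, the convergence is uniform over all pairs of sites, and neither concavity of the variogram nor sample continuity is assumed.
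- Falconer and Jin (2016) prove continuity of Gaussian multiplicative chaos masses over families of curves, for a small parameter. Their kernel is logarithmically singular and their condition is only sufficient.

Section 2 defines $\sigma_c$ and establishes the Gaussian inequalities. Section 3 answers Question 2 and Section 4 answers Question 3. Section 5 treats examples, one of which answers Question 1. Three longer proofs are given in Appendix A.

### 1.2 Further notations and working assumptions

We take $\mathcal T=[0,1]$ and a compact convex set $D\subset\mathbb R^d$ with nonempty interior. Unlabelled integrals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to Lebesgue measure on $\mathcal T$, and $|\cdot|$ is the Euclidean norm. For positive densities,
$$d_{TV}(f,g)=\tfrac12\|f-g\|_1,\quad d_H(f,g)=\|\sqrt f-\sqrt g\|_2,\quad KL(f,g)=\int f\log\frac fg,\quad V(f,g)=\int\log^2\frac fg .$$
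The following condition is in force throughout.

**Condition 1.** $Z$ is a centred measurable GP on $\mathbb R^d\times\mathcal T$. Its kernel $k([x,t],[x',t'])$ is continuous and depends on $(x,x')$ only through $x-x'$.

For fixed $x$, the integrals $\int e^{s|Z_x|}$ have finite mean, so $Y_x^\sigma$ is defined almost surely. Until a continuous modification has been chosen, suprema over sites run over rational sites. By mean-square continuity, their expectations over balls, cubes or $D$ are translation invariant.

We use the following classical facts (Ledoux and Talagrand, 1991; Janson, 1997; Boucheron et al., 2013). Here $L$ is a universal constant and $\mathcal N(\varepsilon)$ is the covering number of a family of random variables in $L^2(P)$.

- **(F1)** Let $S$ be the supremum of a countable centred Gaussian family with variances at most $v^2$. If $S<\infty$ a.s., then $S$ has moments of all orders and $\operatorname{Var}S\le v^2$. Hence $J$ such suprema satisfy $\mathbb E\max_jS_j\le\max_j\mathbb ES_j+v\sqrt J$.
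- **(F2)** (Sudakov–Fernique.) The expected supremum of a centred GP is nondecreasing in its canonical distance.
- **(F3)** (Dudley–Fernique.) This expected supremum is at most $L\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. For a stationary GP on $D$ with continuous kernel, finiteness of either quantity is equivalent to sample continuity.
- **(F4)** (Talagrand, 1987.) Let $(X_r)$ be a finite centred Gaussian family. If $\mathbb Ee^{u(\xi_r-\xi_{r'})}\le e^{u^2\mathbb E(X_r-X_{r'})^2/2}$ for all $u,r,r'$, and the $\xi_r$ are centred, then $\mathbb E\max\xi_r\le L\,\mathbb E\max X_r$.
- **(F5)** (Hypercontractivity and Pisier's entropy bound.) A countable family $(A_\theta)$ in the $q$-th Wiener chaos, with $v=\sup\|A_\theta\|_{L^2(P)}$, satisfies $\mathbb E\sup|A_\theta|\le C_{p,q}\int_0^v\mathcal N(\varepsilon)^{1/p}d\varepsilon$ for every $p\ge2$.

## 2 Linear statistics of an SLGP and their suprema

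### 2.1 The critical scale

The SLGP depends only on the increments of $Z$ in $t$. We therefore work with
$$W_{x,t}=Z_{x,t}-\int Z_x,\qquad\kappa^2=\max_t\mathbb EW_{x,t}^2 .$$
Then $\int W_x=0$ and $Y^\sigma_x=\psi[\sigma W_x]$.

**Definition 2.1 (Critical scale).** For a density $\rho$ and $h>0$, let
$$\Phi(\rho)=\mathbb E\sup_{x\in D}\langle\rho,W_x\rangle,\qquad\Phi^*(h)=\sup_{H(\rho)\le h}\Phi(\rho),\qquad\tau=\lim_{h\to\infty}\frac{\Phi^*(h)}h .$$
The critical scale is $\sigma_c=1/\tau\in[0,\infty]$.

For $0<s\le1$, the density $1+s(\rho-1)$ has entropy at most $sH(\rho)$, and its value of $\Phi$ is $s\Phi(\rho)$. Hence $\Phi^*(h)/h$ is nonincreasing. The limit therefore exists, and $\Phi^*(h)\ge\tau h$ for all $h$.

Entropy enters through the Gibbs variational formula. For $w\in L^1$,
$$\log\int e^w=\sup_\rho\{\langle\rho,w\rangle-H(\rho)\}.\tag{1}$$
The supremum may be taken over bounded densities, or over all densities with $\rho w\in L^1$. Define
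$$S_h(w)=\sup\{\langle\rho,w\rangle:\rho\text{ a bounded density},\ H(\rho)\le h\}.$$
This is the entropic value at risk of Ahmadi-Javid (2012). The supremum can be restricted to a countable set independent of $w$: for each integer $m$, take a countable $L^1$-dense subset of the admissible densities bounded by $m$.

**Lemma 2.2.** (a) $\mathbb ES_h(W_x)\le\kappa\sqrt{2h}$. (b) If $\int w=0$ and $S_h(w)\le h$, then $\int e^w\le e^h$.

*Proof.* By (1) and Jensen's inequality, $s\,\mathbb ES_h(W_x)\le h+s^2\kappa^2/2$ for all $s>0$. Optimising in $s$ gives (a).

For (b), let $\rho$ be a bounded density. If $H(\rho)\le h$, then $\langle\rho,w\rangle-H(\rho)\le h$. Otherwise $1+\frac h{H(\rho)}(\rho-1)$ is admissible in $S_h(w)$, which gives $\langle\rho,w\rangle\le H(\rho)$. Now apply (1). ∎

### 2.2 Fernique's inequality with leading constant one

In $\sup_xS_h(W_x)$, the density is chosen after the field has been observed. In $\Phi^*(h)$, it is chosen beforehand. We show that under stationarity this makes no difference to first order.

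**Proposition 2.3.** Let $\Gamma$ be a finite group with identity $e$, and let $\mathcal R$ be a finite set. Let $(X_{\gamma,r})_{\gamma\in\Gamma,r\in\mathcal R}$ be a centred Gaussian family whose law is invariant under left translation of $\gamma$. Then
$$\mathbb E\max_{\gamma,r}X_{\gamma,r}\le\max_r\mathbb E\max_\gamma X_{\gamma,r}+L\,\mathbb E\max_rX_{e,r}.$$

The scheme of proving subgaussian increments and then applying (F4) is that of Schechtman (2006). Here the increments are controlled through the convex cones on which the maximiser is constant.

*Proof.* The group acts by isometries on the linear span of the family. We may thus write $X_{\gamma,r}=\gamma a_r\cdot G$, with $G$ standard Gaussian in $\mathbb R^m$, and replace $\Gamma$ by its image in the orthogonal group. Put $M_a=\max_\gamma\gamma a\cdot G$ and $\xi_a=M_a-\mathbb EM_a$. By (F4), it suffices to prove
$$\mathbb Ee^{u(\xi_b-\xi_a)}\le e^{u^2|b-a|^2/2}\qquad(a,b\in\mathbb R^m,\ u\in\mathbb R).\tag2$$

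Call a point regular if only $e$ fixes it. The other points lie in finitely many proper subspaces, so by continuity we may assume that $a$ is regular. Then $a_s=a+s(b-a)$ is regular for all but finitely many $s$. For such $s$, the maximiser $\gamma_s$ in $M_{a_s}$ is a.s. unique. Set $G_s=\gamma_s^{-1}G$. Differentiating the piecewise linear function $s\mapsto M_{a_s}$ gives
$$M_b-M_a=\int_0^1(b-a)\cdot G_s\,ds\quad\text{a.s.}\tag3$$

Consider the convex cone $C_s=\{g:a_s\cdot g>\gamma a_s\cdot g\text{ for all }\gamma\ne e\}$. For Borel sets $A$,
$$P(G_s\in A)=\sum_\gamma P(\gamma^{-1}G\in A\cap C_s)=|\Gamma|\,P(G\in A\cap C_s).$$
Consequently,
$$\log\mathbb Ee^{y\cdot G_s}=\tfrac12|y|^2+\log\big(|\Gamma|\,P(G+y\in C_s)\big).$$
The last term is concave in $y$, because marginals of log-concave functions are log-concave (Prékopa, 1973). It vanishes at $0$, where its gradient is $\mathbb EG_s$. Hence $\mathbb Ee^{y\cdot(G_s-\mathbb EG_s)}\le e^{|y|^2/2}$. Centring (3) and applying Jensen's inequality in $s$ yields (2). ∎

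**Proposition 2.4.** For every bounded set $B\subset\mathbb R^d$,
$$\limsup_{h\to\infty}\frac1h\,\mathbb E\sup_{x\in B}S_h(W_x)\le\tau .$$

*Main elements of the proof.* We periodise the field by averaging independent shifted copies, and then apply Proposition 2.3. By Lemma 2.2(a), the error term is $O(\sqrt h)$. Appendix A.1 gives the full argument.

## 3 Almost sure continuity and the critical variance

**Theorem 3.1 (Critical variance).** Assume Condition 1.

1. If $\sigma_c>0$, then $W$ has a measurable modification on $D\times\mathcal T$ with the following property. For every $\sigma<\sigma_c$, the density $Y^\sigma_x$ is defined at all $x\in D$, and $x\mapsto Y^\sigma_x$ is uniformly continuous for $d_{TV}$, $d_H$, $KL$ and $V$.
2. Let $\sigma>\sigma_c$. Almost surely, every $x\in D$ is a limit of rational sites $x_n\in D$ along which $Y^\sigma_{x_n}$ converges in total variation to no positive density. The SLGP is thus nowhere continuous, whichever modification is used. If $\sigma_c>0$, the sites can be chosen so that $d_{TV}(Y^\sigma_{x_n},f)\to1$ for every density $f$.
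3. We have $\sigma_c>0$ if and only if, for every density $\rho$ of finite entropy, the scalar GP $x\mapsto\langle\rho,W_x\rangle$ has a finite Dudley integral on $D$.

Let $(g_j)$ be an orthonormal basis of the Gaussian space spanned by $W$. Put
$$W^n_{x,t}=\sum_{j\le n}g_j\,\mathbb E[g_jW_{x,t}],\qquad U^n=W-W^n .$$
The field $W^n$ is continuous and independent of $U^n$. Fix an open ball $B_0$ containing the closed $1$-neighbourhood of $D$. By Dini's theorem, $\kappa_n^2:=\sup_{B_0\times\mathcal T}\mathbb E(U^n_{x,t})^2\to0$.

The next lemma is a Hilbert-valued form of Belyaev's dichotomy. Results of this kind are due to Fernique, and Appendix A.2 contains a short proof.

**Lemma 3.2.** If $\sup_{B_0}\|W_x\|_2<\infty$ a.s., then $\mathbb E\sup_D\|U_x^n\|_2\to0$.

*Proof of Theorem 3.1.*

**Part 1.** Let $0<s<\sigma_c$. By Proposition 2.4, there is $\varepsilon>0$ such that $\sup_{B_0}S_h(sW_x)$ has mean at most $(1-\varepsilon)h$ for large $h$. Its variance is at most $s^2\kappa^2$, so it is below $h$ with probability tending to one. Lemma 2.2(b) and the symmetry of $W$ give
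$$\sup_{x\in B_0}\int e^{s|W_x|}<\infty\quad\text{a.s.}\tag4$$

Lemma 3.2 now applies. Choose $n_j\uparrow\infty$ with $\sum_j(\kappa_{n_j}+\mathbb E\sup_D\|U_x^{n_j}\|_2)<\infty$. Replace $W_{x,t}$ by $\lim_jW^{n_j}_{x,t}$ where a finite limit exists, and by $0$ elsewhere. This is a measurable modification. Almost surely,
$$\sum_j\sup_{x\in D}\|W_x^{n_{j+1}}-W_x^{n_j}\|_2<\infty,$$
where the supremum may be taken over all of $D$. Hence $x\mapsto W_x$ is continuous from $D$ to $L^2$, and Fatou's lemma extends (4) to all sites of $D$. We let $s\uparrow\sigma_c$ along a sequence and set $W=0$ on the exceptional null event. By (4) and interpolation, $x\mapsto W_x$ is uniformly continuous into every $L^q$ with $q<\infty$.

Let $\sigma<s<\sigma_c$ and $p=s/\sigma$, with conjugate exponent $q$. Jensen's inequality gives $I_x:=\int e^{\sigma W_x}\ge1$. Thus $Y_x^\sigma\le e^{\sigma W_x}$, and $A:=\sup_D\|Y_x^\sigma\|_p$ is finite. Therefore
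$$KL(Y^\sigma_x,Y^\sigma_{x'})+KL(Y^\sigma_{x'},Y^\sigma_x)=\sigma\langle Y^\sigma_x-Y^\sigma_{x'},W_x-W_{x'}\rangle\le2\sigma A\|W_x-W_{x'}\|_q .$$
This also controls $d_{TV}\le d_H\le\sqrt{KL}$. Finally, convexity of $w\mapsto\log\int e^w$ gives $|\log I_x-\log I_{x'}|\le\sigma A\|W_x-W_{x'}\|_q$, which controls $V$.

**Part 2.** Since $\sigma\tau>1$ and $\Phi^*(h)\ge\tau h$, the quantity $\sigma\Phi(\rho)-H(\rho)$ is unbounded over densities of finite entropy. Let $B\subset D$ be a ball, and cover $D$ by finitely many translates of $B$. By (F1), there are densities $\rho$ and finite sets $F\subset B\cap\mathbb Q^d$ for which
$$\sigma\max_{x\in F}\langle\rho,W_x\rangle-H(\rho)$$
has arbitrarily large mean. Its variance is at most $\sigma^2\kappa^2$. By (1) and Chebyshev's inequality,
$$\sup_{x\in B}I_x=\infty\quad\text{a.s.}\tag5$$

Let $m_x$ be the midpoint of the interval of medians of $t\mapsto W_{x,t}$, and put $J_x^\pm=\int e^{\pm\sigma(W_x-m_x)}$. Then $J_x^+J_x^-=I_x\int e^{-\sigma W_x}\ge I_x$. By (5), the union of the two events $E^\pm=\{\sup_BJ_x^\pm=\infty\}$ has probability one.

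These events have the same probability, by symmetry. They are unchanged when $W$ is replaced by $U^n$, since $W^n$ is bounded on $B\times\mathcal T$. Kolmogorov's zero–one law therefore gives $P(E^+)=1$.

Apply this to all balls with rational centre and radius. Almost surely, every $x\in D$ is a limit of rational sites $x_n$ with $J^+_{x_n}\to\infty$. We have $Y^\sigma_{x_n}\le1/J^+_{x_n}$ on the set $\{W_{x_n}\le m_{x_n}\}$, whose measure is at least $1/2$. This rules out convergence in total variation to a positive density.

If $\sigma_c>0$, use (5) to choose $x_n\to x$ with $I_{x_n}\to\infty$. The norms $\|W_{x_n}\|_2$ are bounded by (4), so $Y_{x_n}^\sigma\to0$ in measure. Then $1-d_{TV}(Y^\sigma_{x_n},f)=\int\min(Y^\sigma_{x_n},f)\to0$.

**Part 3.** By (F3), the stated condition means that $\Phi(\rho)<\infty$ whenever $H(\rho)<\infty$. This holds if $\tau<\infty$.

Conversely, suppose that it holds and that $\tau=\infty$. Choose densities $\rho_n$ with $H(\rho_n)\le1$ and $\Phi(\rho_n)\ge4^n$. For $\epsilon\in\{0,1\}^{\mathbb N}$, the density
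$$\rho_\epsilon=1+\sum_{n\ge1}\epsilon_n2^{-n}(\rho_n-1)$$
has entropy at most $1$ and depends continuously on $\epsilon$ in $L^1$. The extended seminorm $\|u\|_*=\mathbb E\sup_D|\langle u,W_x\rangle|$ is lower semicontinuous on $L^1$, and $\|\rho_\epsilon\|_*\le2\Phi(\rho_\epsilon)+\kappa<\infty$. By Baire's theorem, $\|\rho_\epsilon\|_*$ is bounded on some cylinder set. Changing a single coordinate of large index shows that $2^{-n}\|\rho_n-1\|_*$ stays bounded. But this quantity is at least $2^n$, a contradiction. ∎

## 4 Exact moduli of continuity for isotropic kernels

**Condition 2.** The kernel is $k([x,t],[x',t'])=K(|(x-x',t-t')|)$, where $K(|\cdot|)$ is continuous, nonconstant and positive definite on $\mathbb R^{d+1}$.

A separate length-scale for each coordinate can be absorbed by rescaling $D$, so this covers the Matérn kernels used with SLGPs. We write $\delta(r)=\sqrt{2K(0)-2K(r)}$ for the canonical distance.

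**Theorem 4.1 (Exact modulus).** Under Condition 2, $\sigma_c=\infty$. For the modification of Theorem 3.1, the following holds almost surely for all $\sigma>0$. Dissimilarities are evaluated at $(Y^\sigma_x,Y^\sigma_{x'})$, and $\delta=\delta(|x-x'|)$.

1. There is a finite random constant $\Lambda_\sigma$ such that, for all $x,x'\in D$,
$$\max\big(d_{TV},\,d_H,\,\sqrt{KL},\,\sqrt V\big)\le\Lambda_\sigma\,\delta .$$
2. Suppose that $\delta(r)/r\to\infty$ as $r\to0$, that is, $Z$ is not mean-square differentiable. Then, uniformly over $x\ne x'$ in $D$ as $|x-x'|\to0$,
$$\frac{d_{TV}}{\sigma\delta}\to\frac1{\sqrt{2\pi}},\qquad\frac{d_H}{\sigma\delta}\to\frac12,\qquad\frac{KL}{\sigma^2\delta^2}\to\frac12,\qquad\frac V{\sigma^2\delta^2}\to1 .$$

The mechanism is that, under isotropy, a component that oscillates quickly in $x$ mostly oscillates quickly in $t$ too. Integration in $t$ then averages out its fluctuations.

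We may assume that $Z$ is defined on $\mathbb R^{d+1}$. Its spectral measure $\mu$, in the variable $\zeta=(\xi,\omega)\in\mathbb R^d\times\mathbb R$, is rotation invariant. We write $\hat\varphi(\omega)=\int e^{i\omega t}\varphi(t)\,dt$. Constants $c,C$ may depend on $K$ and $D$.

**Lemma 4.2.**

(a) $c\,\delta(r)^2\le\int\min(1,r^2|\zeta|^2)\,d\mu\le C\,\delta(r)^2$. In particular, $\delta(r)>0$ for $r>0$.

(b) If $\mu'$ is a rotation-invariant measure and $J$ is an interval of length $1$, then $\mu'(\omega\in J)\le C\int|\zeta|^{-1/2}d\mu'$.

(c) If a measure $\nu$ on $\mathbb R$ gives mass at most $\varepsilon$ to every such interval, then $\int|\hat\varphi|^2d\nu\le6\pi\varepsilon\|\varphi\|_2^2$.

*Proof.* A coordinate $\Theta$ of a uniform point on the unit sphere of $\mathbb R^{d+1}$ has density at most $C(1-s^2)^{-1/2}$. Hence $P(R\Theta\in J)\le CR^{-1/2}$, which gives (b).

The function $y\mapsto\mathbb E|e^{iy\Theta}-1|^2$ is continuous and positive on $(0,\infty)$. It is of order $y^2$ at $0$ and tends to $2$ at infinity. This gives (a).

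For (c), sum the inequality $\sup_J|\hat\varphi|^2\le\int_J(|\hat\varphi|^2+2|\hat\varphi||\hat\varphi'|)$ over $J=[n,n+1]$, and use Plancherel's identity. ∎

**Proposition 4.3.** Under Condition 2, $\Phi^*(h)\le C\sqrt{1+h}$. Hence $\sigma_c=\infty$.

*Proof.* Let $u\neq0$ be bounded and let $r=|x-x'|$. Lemma 4.2(b) and (c) give
$$\mathbb E\langle u,Z_x-Z_{x'}\rangle^2\le C\|u\|_2^2\int\min(4,r^2|\zeta|^2)\,|\zeta|^{-1/2}d\mu\le C\|u\|_2^2\,r^{1/2}.$$
The left side is also at most $C\|u\|_1^2$. Since $\|u\|_2^2\le\|u\|_1\|u\|_\infty$, Dudley's bound yields
$$\mathbb E\sup_D|\langle u,Z_x\rangle|\le C\|u\|_1\sqrt{1+\log(\|u\|_\infty/\|u\|_1)}.\tag6$$

Split a density $\rho$ into $u_0=\rho\mathbf 1\{\rho\le1\}$ and $u_j=\rho\mathbf 1\{e^{j-1}<\rho\le e^j\}$ for $j\ge1$, with masses $p_j$. As $\int\rho\log^+\rho\le H(\rho)+1$, we have $\sum jp_j\le H(\rho)+2$. Comparison with the geometric law $(2^{-j-1})$ gives $\sum p_j\log(1/p_j)\le H(\rho)+3$. By (6) and concavity of the square root,
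$$\mathbb E\sup_D|\langle\rho,Z_x\rangle|\le C\sum_jp_j\sqrt{1+j+\log(1/p_j)}\le C\sqrt{2H(\rho)+6}.$$
It remains to note that $\langle\rho,W_x\rangle=\langle\rho,Z_x\rangle-\langle1,Z_x\rangle$. ∎

For $x\ne x'$, consider the normalised increment $\eta_{x,x'}=(Z_x-Z_{x'})/\delta(|x-x'|)$. It is a stationary GP in $t$ with unit variance. Let $\mathrm{He}_q$ be the $q$-th monic Hermite polynomial for the standard Gaussian law.

**Proposition 4.4.** Fix $q\ge1$ and $\varphi\in L^2$, and put $A_{x,x'}=\int\varphi\,\mathrm{He}_q(\eta_{x,x'})$. Almost surely, $A_{x,x'}$ is bounded over rational $x\ne x'$ in $D$. If $\delta(r)/r\to\infty$, then almost surely it tends to $0$ uniformly as $|x-x'|\to0$.

*Main elements of the proof.* Frequencies above $R$ contribute $O(R^{-1/4})$ to $A_{x,x'}$ in $L^2(P)$, uniformly in the pair. The remaining part is a Lipschitz function of $3d$ parameters. The family therefore has polynomial covering numbers, however rough $K$ is, and (F5) applies. Appendix A.3 gives the full argument.

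*Proof of Theorem 4.1.* By Proposition 4.3 and the proof of Theorem 3.1, the maps $x\mapsto W_x$ and $x\mapsto Y^\sigma_x$ are continuous into every $L^q$ with $q<\infty$. Set
$$\bar\eta=(W_x-W_{x'})/\delta .$$
For rational pairs, this equals $\eta_{x,x'}-\int\eta_{x,x'}$.

Expand monomials in Hermite polynomials, and apply Proposition 4.4 to all $q$ and to a countable dense set of $\varphi$ containing $1$. After passing to all pairs by continuity, we obtain, almost surely,
$$\sup_{x\ne x'}\|\bar\eta\|_q<\infty\quad\text{for all }q<\infty.\tag7$$
Under the assumption of part 2, and with $G$ standard normal, we also obtain
$$\int\varphi\,\bar\eta^{\,q}\to\mathbb EG^q\int\varphi\quad\text{uniformly as }|x-x'|\to0.\tag8$$
By (7) and the Cauchy–Schwarz inequality, (8) holds uniformly over $\varphi$ in any compact subset of $L^2$. In particular, it holds uniformly over $\{Y^\sigma_y:y\in D\}$.

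Write $f=Y^\sigma_{x'}$ and $\varepsilon=\sigma\delta$. For $0\le s\le\varepsilon$, put $f_s=fe^{s\bar\eta}/\int fe^{s\bar\eta}$, so that $f_\varepsilon=Y^\sigma_x$. Each $f_s$ equals $\psi[\sigma w]$ for a convex combination $w$ of $W_x$ and $W_{x'}$. Hence $f_s\le e^{\sigma W_x}+e^{\sigma W_{x'}}$.

By (4), (7) and Hölder's inequality, the first three $s$-derivatives of $\log\int fe^{s\bar\eta}$ are bounded uniformly in $(s,x,x')$. So are the first two derivatives of $f_s$ in $L^1$ and of $\sqrt{f_s}$ in $L^2$. With $\tilde\eta=\bar\eta-\int f\bar\eta$, Taylor's formula gives
$$d_{TV}(f,f_\varepsilon)=\frac\varepsilon2\int f|\tilde\eta|+O(\varepsilon^2),\qquad d_H(f,f_\varepsilon)^2=\frac{\varepsilon^2}4\int f\tilde\eta^2+O(\varepsilon^3),$$
$$KL(f,f_\varepsilon)=\frac{\varepsilon^2}2\int f\tilde\eta^2+O(\varepsilon^3),\qquad V(f,f_\varepsilon)=\varepsilon^2\int\tilde\eta^2+O(\varepsilon^3).$$
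The implied constants are random but do not depend on the ordered pair $(x,x')$. Since $\varepsilon$ is bounded, part 1 follows from (7).

For part 2, take any sequence of pairs with $|x-x'|\to0$. By (8), $\int f\bar\eta\to0$ and $\int\tilde\eta^2\to1$. Moreover, all moments of $\tilde\eta$ under the density $f$ converge to those of $G$. The corresponding laws thus converge weakly, with bounded second moments, so $\int f|\tilde\eta|\to\sqrt{2/\pi}$. The four limits follow. ∎

## 5 Applications to specific kernels

Let $\chi$ be the centred GP on $\mathbb R^d$ with kernel $e^{-|x-x'|^2}$. We use the classical asymptotics
$$\mathbb E\sup_{x\in D}\chi(ax)\sim\sqrt{2d\log a}\qquad(a\to\infty).\tag9$$

### 5.1 A continuous SLGP induced by no continuous GP

Take $K(r)=\sum_{j\ge1}2^{-j}e^{-a_j^2r^2}$ with $\log a_j=4^j$. By (9), (F1) and (F2), a GP with this kernel is a.s. unbounded on every segment. Its values are $L^2(P)$-limits of local averages, so it is also essentially unbounded there.

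For the isotropic kernel built from $K$, each density $Y^\sigma_x$ is therefore a.s. essentially unbounded on every interval. No continuous GP can induce this SLGP. Yet Theorem 4.1 shows that it is continuous for all four dissimilarities, which answers Question 1.

Now consider the product kernel $K(|x-x'|)K(|t-t'|)$. Each process $\langle\rho,W_x\rangle$ is a multiple of a GP with kernel $K(|x-x'|)$, and the multiple is nonzero for some bounded $\rho$. Hence $\sigma_c=0$.

Both $1-K(\sqrt{r^2+u^2})$ and $1-K(r)K(u)$ lie between $\max(1-K(r),1-K(u))$ and twice this quantity. Two kernels with equivalent canonical distances can thus have $\sigma_c=\infty$ and $\sigma_c=0$. No condition on the order of magnitude of the canonical distance characterises the continuity of SLGPs.

### 5.2 A phase transition at finite variance

**Proposition 5.1.** Let $\log a_j=4^j(j!)^2/(2d)$ and $\log b_j=j!$. The continuous stationary kernel
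$$k([x,t],[x',t'])=\sum_{j\ge1}4^{-j}\exp\big(-a_j^2|x-x'|^2-b_j^2(t-t')^2\big)$$
has $\sigma_c=1$.

*Proof.* Define seminorms by
$$\|u\|_{(j)}^2=\iint u(t)u(t')e^{-b_j^2(t-t')^2}dt\,dt'\le\min\big(\|u\|_1^2,\ \sqrt\pi\,\|u\|_2^2/b_j\big).$$
The process $\langle\rho,Z_x\rangle$ has the law of $\sum_j2^{-j}\|\rho\|_{(j)}\chi_j(a_jx)$, with independent copies $\chi_j$ of $\chi$. By (9), $c_j:=2^{-j}\mathbb E\sup_D\chi(a_jx)\sim j!$. Moreover,
$$\sup_jc_j\|\rho\|_{(j)}\le\mathbb E\sup_D\langle\rho,Z_x\rangle\le\sum_jc_j\|\rho\|_{(j)}.$$
The right side is finite for $\rho=1$. The middle term therefore differs from $\Phi(\rho)$ by at most a constant.

Let $\rho_j$ be uniform on an interval of length $1/(jb_j)$. Then $H(\rho_j)=j!+\log j$ and $\|\rho_j\|_{(j)}\to1$. This gives $\tau\ge1$.

For the upper bound, fix $\varepsilon\in(0,1)$. Splitting $\rho$ at height $b_j^{1-\varepsilon}$ gives
$$\|\rho\|_{(j)}\le2b_j^{-\varepsilon/2}+\int\rho\,\mathbf 1\{\log\rho>(1-\varepsilon)j!\}.$$
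We have $\sum_jc_jb_j^{-\varepsilon/2}<\infty$, and $\sum_{j:\,j!<y}c_j\le(1+\varepsilon)y+C_\varepsilon$ for $y\ge0$. Therefore
$$\Phi(\rho)\le\frac{1+\varepsilon}{1-\varepsilon}\int\rho\log^+\rho+C'_\varepsilon\le\frac{1+\varepsilon}{1-\varepsilon}\,(H(\rho)+1)+C'_\varepsilon .$$
Letting $\varepsilon\to0$ gives $\tau\le1$. ∎

For this kernel, the local oscillation of the SLGP in total variation is $0$ at every site when $\sigma<1$. It takes its maximal value $1$ at every site when $\sigma>1$.

### 5.3 Matérn and exponential kernels

For a Matérn kernel of smoothness $\nu<1$, we have $\delta(r)\sim cr^\nu$. The result of Gautier and Ginsbourger gives every Hölder exponent below $\nu$. Theorem 4.1 shows that, for $d_{TV}$ and $d_H$, the exponent $\nu$ is attained and cannot be improved at any site.

For $K(r)=e^{-r}$, we have $\delta(r)^2\sim2r$, which gives the formulas in the introduction. Isotropy matters here too. With the product kernel $e^{-|x-x'|-|t-t'|}$, take a bounded $u\ne0$ with $\int u=0$. Along a segment of $D$, the process $\langle u,\log Y^\sigma_x\rangle$ is a nondegenerate Ornstein–Uhlenbeck process. Lévy's modulus and the Cauchy–Schwarz inequality then show that $V/|x-x'|$ is a.s. unbounded.

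*Remark.* For the isotropic exponential kernel, Fatou's lemma gives $\liminf\mathbb E[d_{TV}]/\sqrt{|x-x'|}\ge\sigma/\sqrt\pi$. The leading exponent $\gamma\alpha_1$ printed for $\mathbb E[d_{TV}^\gamma]$ in the mean power continuity theorem of Gautier and Ginsbourger should therefore read $\gamma\alpha_1/2$, as it does for $d_H$.

## 6 Conclusion and discussions

For kernels that are stationary in space, the continuity of an SLGP is decided by a competition between the suprema of its linear statistics and the entropy of the test densities. This competition produces an exact critical variance. Under isotropy the entropy always wins, and the four dissimilarities are controlled pathwise by the canonical distance.

Two cases are not covered. When $0<\sigma_c<\infty$, Theorem 3.1 does not decide the single value $\sigma=\sigma_c$. Nor does it apply without stationarity in $x$, on which Proposition 2.3 and Lemma 3.2 both rely.

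## Appendix A: Details of the proofs

### A.1 Proof of Proposition 2.4

We may assume that $\tau<\infty$. By (F1) and stationarity, we may also take $B=[0,1)^d$.

Fix integers $n\ge1$ and $\ell\ge2$, and a finite set $\mathcal R$ of bounded densities of entropy at most $h$. Put $X_{j,\rho}=\langle\rho,W_{j/n}\rangle$ for $j\in\mathbb Z^d$. Let $N=\ell n$, and identify $\Gamma=(\mathbb Z/N\mathbb Z)^d$ with $\{0,\dots,N-1\}^d$. Write $[\cdot]$ for reduction modulo $N$. With independent copies $(X^z)_{z\in\Gamma}$ of $X$, define
$$\tilde X_{j,\rho}=N^{-d/2}\sum_{z\in\Gamma}X^z_{[j+z],\rho}.$$
Reindexing the copies shows that the law of $\tilde X$ is invariant under $\Gamma$. We estimate the three terms of Proposition 2.3.

*The error term.* The family $(\tilde X_{0,\rho})_\rho$ has the law of $(X_{0,\rho})_\rho$. By Lemma 2.2(a), $\mathbb E\max_\rho\tilde X_{0,\rho}\le\kappa\sqrt{2h}$.

*The left side.* Let $Q=\{0,\dots,n-1\}^d$. For a proportion at least $(1-1/\ell)^d$ of the shifts $z$, we have $[j+z]=j+z$ for all $j\in Q$. Each of these shifts contributes an independent copy of $X$ on $Q\times\mathcal R$. Discarding the others and using (F2),
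$$\mathbb E\max_{\Gamma\times\mathcal R}\tilde X\ge(1-1/\ell)^{d/2}\,\mathbb E\max_{Q\times\mathcal R}X .$$

*The leading term.* For $i,j\in\Gamma$, we have $[i+z]-[j+z]=i-j$ except for a proportion at most $|i-j|_1/N$ of the shifts. Thus
$$\mathbb E(\tilde X_{i,\rho}-\tilde X_{j,\rho})^2\le\mathbb E(X_{i,\rho}-X_{j,\rho})^2+4\kappa^2|i-j|_1/N .$$
The right side is the squared canonical distance of $X_{j,\rho}+2\kappa\sum_{m=1}^d\beta_m(j_m/N)$, where the $\beta_m$ are independent Brownian motions. Cover $[0,\ell]^d$ by $J_\ell$ translates of $D$. Then (F2) and (F1) give
$$\mathbb E\max_j\tilde X_{j,\rho}\le\Phi^*(h)+\kappa\sqrt{J_\ell}+2\kappa d .$$

These estimates are uniform in $n$ and $\mathcal R$. Every finite set of rational sites of $B$ lies in some grid $Q/n$. Proposition 2.3 and monotone convergence therefore yield
$$(1-1/\ell)^{d/2}\,\mathbb E\sup_BS_h(W_x)\le\Phi^*(h)+\kappa\sqrt{J_\ell}+2\kappa d+L\kappa\sqrt{2h}.$$
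Divide by $h$, let $h\to\infty$, and then let $\ell\to\infty$. ∎

### A.2 Proof of Lemma 3.2

The norm $\|\cdot\|_2$ is a countable supremum of linear forms, so (F1) and (F2) apply to it. In particular, $\mathbb E\sup_{B_0}\|W_x\|_2^2<\infty$. Let
$$\alpha(r)=\mathbb E\sup_{|y-x|<r}\|W_y-W_x\|_2,\qquad\alpha=\lim_{r\to0}\alpha(r).$$
By stationarity, these quantities do not depend on $x$. Since $W^n$ is a finite sum with continuous coefficients, replacing $W$ by $U^n$ leaves the limit unchanged. Hence $\mathbb E\sup_B\|U^n_x\|_2\ge\alpha/2$ for every ball $B\subset B_0$.

Condition on $W^n=w$, and fix $\varepsilon>0$. Choose a ball $B\subset B_0$ on which $\|w_x\|_2^2\ge\sup_{B_0}\|w_y\|_2^2-\varepsilon$. The symmetry of $U^n$ and the parallelogram identity give
$$\mathbb E\sup_B\|w_x+U^n_x\|_2^2\ge\mathbb E\sup_B\big(\|w_x\|_2^2+\|U_x^n\|_2^2\big)\ge\sup_{B_0}\|w_y\|_2^2-\varepsilon+\alpha^2/4 .$$
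Integrating in $w$ and letting $\varepsilon\to0$,
$$\mathbb E\sup_{B_0}\|W_x\|_2^2\ge\mathbb E\sup_{B_0}\|W^n_x\|_2^2+\alpha^2/4 .$$
On finite sets of sites, $W^n\to W$ in $L^2(\Omega\times\mathcal T)$. The lower limit of the expectation on the right is thus at least the finite expectation on the left. This forces $\alpha=0$.

Finally, cover $D$ by $J$ balls of radius $r<1$ centred in $D$. By (F1) and (F2),
$$\mathbb E\sup_D\|U_x^n\|_2\le\alpha(r)+\kappa_n+\kappa_n\sqrt J .$$
Let $n\to\infty$, and then $r\to0$. ∎

### A.3 Proof of Proposition 4.4

Constants may now also depend on $q$ and $\varphi$. Let $r=|x-x'|$ and $R\ge1$. Under the spectral isometry, $\eta_{x,x'}(t)$ corresponds to $e^{i\omega t}g_{x,x'}(\xi)$, where
$$g_{x,x'}(\xi)=\frac{e^{i\xi\cdot x}-e^{i\xi\cdot x'}}{\delta(r)} .$$
Let $\eta^R_{x,x'}(t)$ correspond to $e^{i\omega t}g^R_{x,x'}$, where $g^R_{x,x'}=g_{x,x'}\mathbf 1\{|\zeta|\le R\}$. Define
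$$A^R_{x,x'}=\int\varphi\,{:}(\eta^R_{x,x'})^q{:}\,.$$
Here ${:}X^q{:}$ denotes the Wick power. It equals $\mathrm{He}_q(X)$ when $X$ has unit variance, and $\mathbb E[{:}X^q{:}\,{:}X'^q{:}]=q!\,(\mathbb EXX')^q$.

*High frequencies.* Let $\nu$ and $\nu_R$ be the images of $|g_{x,x'}|^2\mu$ and $|g^R_{x,x'}|^2\mu$ under $\zeta\mapsto\omega$. Then $\nu$ is a probability measure and $\nu_R\le\nu$. By Lemma 4.2(a) and (b), every interval $J$ of length $1$ satisfies
$$(\nu-\nu_R)(J)\le\frac C{\delta(r)^2}\int_{|\zeta|>R}\min(4,r^2|\zeta|^2)\,|\zeta|^{-1/2}d\mu\le CR^{-1/2}.$$
The measure $\nu^{*q}-\nu_R^{*q}$ is the convolution of $\nu-\nu_R$ with a positive measure of mass at most $q$. It therefore obeys the same bound, up to a factor $q$. Since $\eta^R$ and $\eta-\eta^R$ are independent, Lemma 4.2(c) gives
$$\mathbb E(A_{x,x'}-A^R_{x,x'})^2=q!\int|\hat\varphi|^2\,d(\nu^{*q}-\nu_R^{*q})\le CR^{-1/2}.\tag{10}$$

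*Low frequencies.* The map $X\mapsto{:}X^q{:}$ is $q\sqrt{q!}$-Lipschitz on the unit ball of a Gaussian space. Hence $A^R_{x,x'}\in L^2(P)$ is a $C$-Lipschitz function of $g^R_{x,x'}\in L^2(\mu)$, and it vanishes when $g^R_{x,x'}=0$.

Put $\lambda_R^2=\int_{|\zeta|\le R}|\zeta|^2d\mu$. If $\lambda_R=0$, then $A^R_{x,x'}=0$. Otherwise, set $y=\lambda_R(x-x')/\delta(r)$. As $r$ is bounded, Lemma 4.2(a) gives $\delta(r)\ge c\,r\lambda_R/R$, so $|y|\le CR$. For $|\zeta|\le R$,
$$g_{x,x'}(\xi)=\frac{i\,\xi\cdot y}{\lambda_R}\int_0^1e^{i\xi\cdot(sx+(1-s)x')}ds .$$
Regard the right side as a function of three independent variables $(y,x,x')\in\{|y|\le CR\}\times D^2$. It is $CR^2$-Lipschitz into $L^2(\mu|_{\{|\zeta|\le R\}})$.

*Covering numbers.* For $0<\varepsilon\le1$, take $R=\varepsilon^{-4}$. Partition the parameter set into at most $C(R^3/\varepsilon)^{3d}=C\varepsilon^{-39d}$ cells of diameter at most $\varepsilon/R^2$. By (10) and the Lipschitz bounds, the variables $A_{x,x'}$ belonging to one cell are within $C\varepsilon$ of each other in $L^2(P)$. Applying (F5) with $p=78d$, every set $\Pi$ of rational pairs satisfies
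$$\mathbb E\sup_\Pi|A_{x,x'}|\le C\Big(\sup_\Pi\|A_{x,x'}\|_{L^2(P)}\Big)^{1/2}.\tag{11}$$
Since $\|A_{x,x'}\|_{L^2(P)}\le\sqrt{q!}\,\|\varphi\|_1$, this proves boundedness.

Finally, $\|g^R_{x,x'}\|_{L^2(\mu)}\le r\lambda_R/\delta(r)$. Together with (10), this gives
$$\|A_{x,x'}\|_{L^2(P)}\le CR^{-1/4}+C\lambda_R\,r/\delta(r).$$
If $\delta(r)/r\to\infty$, let $r\to0$ and then $R\to\infty$. By (11), $\mathbb E\sup_{|x-x'|\le r}|A_{x,x'}|\to0$. This supremum is monotone in $r$, so it also tends to $0$ almost surely. ∎
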